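Claude

*Autonomous unpublished manuscript*

LETTER

# A Hereditary Hybrid Norm without Spurious KKT Points: Fixed-Time Recovery of Sparse Signals with Spread Amplitudes from $(1+o(1))s$ Gaussian Measurements

This letter constructs a nonconvex sparse recovery model, and neurodynamic flows for it, whose global convergence can be proved where every symmetric convex penalty fails. The penalty is the maximum of $\beta^{-2}\|x_J\|_1^2-\|x_J\|_2^2$ over index sets $J$. Its performance depends on the largest squared $L_1/L_2$ ratio $\nu$ of a subvector of the signal, which is small when the amplitudes are spread over many scales. Fix an $s$-sparse signal in $R^n$, with $s\to\infty$ and $L=\log(n/s)\to\infty$, and take $m\geqslant(1+\varepsilon)(\sqrt s+2\sqrt{\nu L})^2$ noiseless gaussian measurements. For suitable parameters, with high probability, the signal is the only KKT point. A flow reaches it within a time independent of the initial state and, for fixed $\varepsilon$, of the dimensions. Thus $(1+o(1))s$ measurements give global convergence when $\nu L=o(s)$. A refinement gives $s+O(\log n)$ for geometrically decaying amplitudes. For the same signals, symmetric convex penalties and the usual $L_{1-\beta2}$ penalty need $(2-o(1))sL$ measurements for exact recovery. A converse shows that no symmetric penalty satisfies the underlying monotonicity inequality, with a dimension-free constant, when $s\leqslant m\leqslant(2-\varepsilon)\nu L$.

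## 1 Introduction

Compressed sensing (Candès, Romberg, & Tao, 2006) seeks a vector $x^*\in R^n$ with $s$ nonzero entries from

$$y=Ax^*+\xi,$$

where $A\in R^{m\times n}$ and $\xi$ is noise. For a gaussian matrix and $\xi=0$, a fixed signal is determined by $s+1$ measurements. Minimizing the $L_1$-norm requires about $2s\log(n/s)$ of them when $s\ll n$ (Donoho & Tanner, 2009).

Nonconvex penalties were introduced to narrow this gap. Examples are the $L_p$ quasi-norm (Chartrand, 2007), the minimax concave penalty (Zhang, 2010), the hybrid norm $L_{1-\beta2}(x)=\|x\|_1-\beta\|x\|_2$ with $\beta\in[0,1]$ (Yin, Lou, He, & Xin, 2015; Lou & Yan, 2018), and its squared variant (Yu & Huang, 2026). Their difficulty is that a solver may stop at a spurious KKT point. Loh and Wainwright (2015) control all stationary points for a class of such penalties, with $m$ of order $s\log n$. Khajehnejad, Xu, Avestimehr, and Hassibi (2015) prove that two rounds of weighted $L_1$-minimization improve the $L_1$ threshold by a positive, unspecified amount for certain amplitude laws. For the log-sum penalty, the statistical mechanics analysis of Morita, Ricci-Tersenghi, and Ohzeki (2026) suggests that the signal can remain locally stable down to $m\approx s$, but that a false fixed point blocks the way to it.

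Some algorithms do approach $m=s$. Fletcher, Rangan, and Goyal (2012) use a sequential greedy method with exponentially shaped powers of known order. Donoho, Javanmard, and Montanari (2013) use message passing with a known prior and a spatially coupled matrix. Both follow one trajectory from a prescribed start.

Neurodynamic approaches aim at convergence from every initial state. They began with the locally competitive algorithm (Rozell, Johnson, Baraniuk, & Olshausen, 2008), and fixed-time flows for the Lasso were proposed by Garg and Baranwal (2020) and Wu et al. (2026). Zhao, Liao, and He (2022) proposed such a flow for $L_{1-\beta2}$. Their hypothesis is a restricted isometry property (RIP), so it does not reach below the order of the $L_1$ threshold. Their contraction estimate also applies the RIP to vectors that need not be sparse. It cannot hold globally, because their proximal map moves each point of the unbounded set $\{x:Ax=y\}$ by a bounded amount.

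The question behind that work is therefore still to be answered: can a hybrid norm need far fewer measurements than the $L_1$-norm and still admit a globally convergent flow? We show that it can, once $\beta$ is allowed to be large and the penalty is maximized over subvectors. The model is

$$\min_{x\in R^n}\ \frac12\|Ax-y\|_2^2+\lambda Q_\beta(x),\qquad Q_\beta(x)=\max_{J\subseteq\{1,\ldots,n\}}\left(\frac{\|x_J\|_1^2}{\beta^2}-\|x_J\|_2^2\right).\tag{1.1}$$

For $\beta\leqslant1$, the full index set attains the maximum, and $Q_\beta$ is a multiple of the squared hybrid norm. In general $Q_\beta\geqslant0$, and a nonzero $x$ has $Q_\beta(x)=0$ exactly when $\nu(x)\leqslant\beta^2$, where

$$\nu(x)=\max_{J:\,x_J\neq0}\frac{\|x_J\|_1^2}{\|x_J\|_2^2}.\tag{1.2}$$

This is a hereditary version of numerical sparsity (Lopes, 2013). We write $\nu=\nu(x^*)\in[1,s]$ and $L=\log(n/s)$.

Our contributions are listed next. They concern a fixed signal and a gaussian matrix, and they hold with high probability as $s,L\to\infty$.

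- Without noise, and for suitable $\beta$ and $\lambda$, the signal is the only KKT point of problem 1.1 if $m\geqslant(1+\varepsilon)(\sqrt s+2\sqrt{\nu L})^2$. The same holds if $m\geqslant s+C\nu\log(en/\nu)$ for an absolute constant $C$ (theorems 2 to 4).
- A flow that uses only $A$, $A^T$, and two global scalars converges from every initial state in fixed time if $m\geqslant(1+\varepsilon)(\sqrt s+\sqrt{8\nu L/3})^2$. Its final error is $O_\varepsilon(\|\xi\|_2)$, and its time budget is independent of the dimensions (theorems 2 and 3).
- Symmetric convex penalties and $L_{1-\beta2}$, $\beta\in[0,1]$, need $(2-o(1))sL$ measurements for exact recovery. The inequality behind our proof fails for every symmetric penalty when $s\leqslant m\leqslant(2-\varepsilon)\nu L$ (theorem 5).

We know of no earlier sparsity penalty proved to be free of spurious KKT points with an unbounded factor fewer gaussian measurements than $L_1$-minimization needs.

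Section 2 collects preliminaries. Section 3 builds the flows and proves the main theorems. Section 4 derives corollaries, section 5 proves the lower bounds, and section 6 concludes.

Notations: $S$ is the support of $x^*$, $s=|S|\geqslant1$, and $h=x-x^*$ for a state $x$. The vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. We put $u_+=\max\{u,0\}$. The set $\mathrm{Sign}(u)$ is $\{\mathrm{sign}(u)\}$ for $u\neq0$ and $[-1,1]$ for $u=0$. The symbol $\partial$ denotes the Clarke subdifferential, and a KKT point is a point where the subdifferential of the objective contains zero. *Symmetric* means invariant under signed permutations of the coordinates. The matrix $A$ is *gaussian* if its entries are independent $N(0,1/m)$.

## 2 System Stability and Random Matrices

Consider the differential inclusion

$$\dot x(t)\in F(x(t)),\tag{2.1}$$

where $F$ is upper semicontinuous with nonempty compact convex values. An absolutely continuous solution exists from each initial state, and it can be continued as long as it stays bounded (Filippov, 1988).

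**Definition 1** (Polyakov, 2012). *The point $x^*$ is globally fixed-time stable if it is Lyapunov stable and there is a $T_{\max}<\infty$ such that every solution satisfies $x(t)=x^*$ for $t\geqslant T_{\max}$.*

**Definition 2.** *Let $\kappa\in\{1,2\}$ and $\beta,\lambda,\mu>0$. The matrix $A$ satisfies the curvature condition on $S$ if*

$$\frac12\|Ah\|_2^2+\frac{\lambda}{\beta^2}\|h_{S^c}\|_1^2\geqslant(\kappa\lambda+\mu)\|h\|_2^2\quad\text{for all }h\in R^n.\tag{2.2}$$

The next lemma is standard (compare Chandrasekaran, Recht, Parrilo, & Willsky, 2012).

**Lemma 1.** *Let $G$ have $d$ rows, at most $n$ columns, and independent $N(0,1)$ entries. Fix an index set $I$ and numbers $B,t>0$ and $q\in(0,n]$. With probability at least $1-e^{-t^2/2}$, every $h$ with $\|h_{I^c}\|_1\leqslant B\|h\|_2$ satisfies*

$$\|Gh\|_2\geqslant\left(\sqrt{d-1}-\sqrt{|I|+q}-B\sqrt{2\log(n/q)}-t\right)\|h\|_2.$$

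**Proof.** Let $\mathcal C$ be the set of unit vectors in this cone, and let $\zeta$ be a standard normal vector. Gordon's theorem (Gordon, 1988; Foucart & Rauhut, 2013, theorem 9.21) gives, with the stated probability,

$$\inf_{h\in\mathcal C}\|Gh\|_2\geqslant\sqrt{d-1}-E\sup_{h\in\mathcal C}\zeta^Th-t.$$

For $h\in\mathcal C$ and $\tau\geqslant0$,

$$\zeta^Th\leqslant\tau B+\Big(\|\zeta_I\|_2^2+\sum_{i\notin I}(|\zeta_i|-\tau)_+^2\Big)^{1/2}.$$

Use $E(|\zeta_i|-\tau)_+^2\leqslant e^{-\tau^2/2}$ and Jensen's inequality, and take $\tau^2=2\log(n/q)$. □

## 3 Neurodynamic Flows

We first reduce the maximum in equation 1.1 to a scalar problem. For $\theta\geqslant0$, put

$$\psi_\theta(u)=(\theta|u|-u^2)_+,\qquad\Psi_\theta(x)=\sum_{i=1}^n\psi_\theta(x_i).$$

**Lemma 2.** *We have*

$$Q_\beta(x)=\max_{\theta\geqslant0}\left(\Psi_\theta(x)-\frac{\beta^2\theta^2}{4}\right).\tag{3.1}$$

*Let $\Theta(x)$ be the set of maximizers. If $\theta\in\Theta(x)$ and $J=\{i:|x_i|\leqslant\theta\}$, then $\theta=2\|x_J\|_1/\beta^2$ and $Q_\beta(x)\leqslant\beta^2\theta^2/4$. Moreover,*

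$$\partial Q_\beta(x)=\mathrm{conv}\bigcup_{\theta\in\Theta(x)}\partial\Psi_\theta(x).\tag{3.2}$$

**Proof.** Maximize $\theta\|x_J\|_1-\|x_J\|_2^2-\beta^2\theta^2/4$ over $(\theta,J)$. For fixed $J$, the unique best $\theta$ is $2\|x_J\|_1/\beta^2$, which gives equation 1.1. For fixed $\theta$, the set $\{i:|x_i|\leqslant\theta\}$ is optimal, which gives equation 3.1. At a joint maximizer, $Q_\beta(x)=\beta^2\theta^2/4-\|x_J\|_2^2$.

The function $\psi_\theta(u)+u^2=\max\{\theta|u|,u^2\}$ is convex. Hence $Q_\beta+\|\cdot\|_2^2$ is locally a maximum of convex functions over a compact range of $\theta$. Equation 3.2 is the subdifferential rule for such a maximum (Hiriart-Urruty & Lemaréchal, 2001, section D.4.4). □

Thus $Q_\beta(x)$ and $\Theta(x)$ are computed by sorting the moduli and taking partial sums.

**Lemma 3.** *Let $x\neq0$.*

1. *For $c>0$, $\sum_i(\theta|x_i|-cx_i^2)_+\leqslant\nu(x)\theta^2/(4c)$. Also, $\nu(x)=\sup_{\theta>0}4\Psi_\theta(x)/\theta^2$.*
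2. *Let $N$ be the largest number of moduli $|x_i|$ in one interval $[u,eu]$, $u>0$. Then $N/e\leqslant\nu(x)\leqslant7N$.*
3. *If each nonzero modulus, in decreasing order, is at most $\rho<1$ times the previous one, then $\nu(x)\leqslant(1+\rho)/(1-\rho)$.*

**Proof.** The sum in item 1 equals $\max_J(\theta\|x_J\|_1-c\|x_J\|_2^2)$. The inequality follows from $\|x_J\|_1\leqslant\sqrt{\nu(x)}\|x_J\|_2$. The identity follows by maximizing over $\theta$ for each $J$.

In item 2, the $N$ entries in one interval form a set $J$ with $\|x_J\|_1^2/\|x_J\|_2^2\geqslant\|x_J\|_1/\|x_J\|_\infty\geqslant N/e$. Conversely,

$$\frac{4\Psi_\theta(x)}{\theta^2}\leqslant4\sum_{|x_i|\leqslant\theta}\frac{|x_i|}{\theta}\leqslant4N\sum_{j\geqslant0}e^{-j}\leqslant7N.$$

For item 3, expand $\|x_J\|_1^2$ and note that the moduli smaller than $|x_i|$ sum to at most $|x_i|\rho/(1-\rho)$. □

We define two flows, indexed by $\kappa$. A pair $(\theta,g)$ is *admissible* at $x$ if $\theta\in\Theta(x)$ and, for all $i$,

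$$g_i\in\begin{cases}(\theta-|x_i|)_+\,\mathrm{Sign}(x_i),&\kappa=1,\\ \partial\psi_\theta(x_i),&\kappa=2.\end{cases}$$

The case $\kappa=2$ uses subgradients of $Q_\beta$. The case $\kappa=1$ uses the derivative of the minimax concave penalty of Zhang (2010), with its threshold set by the state. For an admissible pair, let

$$r=A^T(Ax-y)+\lambda g,\qquad\varrho=\left(\frac12\|Ax-y\|_2^2+\frac{\lambda\beta^2\theta^2}{4}\right)^{1/2}.$$

Since $|g_i|\leqslant\theta$, the Cauchy-Schwarz inequality gives

$$\|r\|_2^2\leqslant\Gamma\varrho^2,\qquad\Gamma=2\|A\|_2^2+4\lambda n/\beta^2.\tag{3.3}$$

The hereditary fixed-time flow (HFTF) is

$$\dot x\in\mathrm{conv}\left\{-\alpha\frac{r}{\varrho^{1-a}}-\gamma\frac{r}{\varrho^{1-b}}\ :\ (\theta,g)\text{ admissible at }x\right\},\tag{3.4}$$

where $\alpha,\gamma>0$ and $0<a<1<b$. The velocity is zero when $\varrho=0$. The two-power gain follows Polyakov (2012), Garg and Baranwal (2020), and Zhao et al. (2022).

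The admissible triples $(x,\theta,g)$ form a closed set that is bounded over bounded sets of $x$. By equation 3.3, the velocity is a continuous function of the triple. So HFTF has the form of system 2.1. We do not claim that solutions are unique; our statements hold for all of them.

Set $c_1=4/3$ and $c_2=1$.

**Theorem 1.** *Assume condition 2.2 and $\delta:=1-c_\kappa\nu/\beta^2>0$. For every $x\in R^n$ and every admissible pair,*

$$r^Th\geqslant\mu\|h\|_2^2+\delta\varrho^2-\tfrac12\|\xi\|_2^2,\tag{3.5}$$

$$\mu\|h\|_2^2\leqslant2\varrho^2+\|\xi\|_2^2.\tag{3.6}$$

**Proof.** Since $x_{S^c}=h_{S^c}$, the choice $J=S^c$ in equation 1.1 gives

$$\Psi_\theta(x)-\frac{\beta^2\theta^2}4=Q_\beta(x)\geqslant\frac{\|h_{S^c}\|_1^2}{\beta^2}-\|h_{S^c}\|_2^2.\tag{3.7}$$

We claim that

$$g^Th\geqslant\frac{\|h_{S^c}\|_1^2}{\beta^2}-\kappa\|h\|_2^2+\frac{\delta\beta^2\theta^2}{4}.\tag{3.8}$$

Case 1: $\kappa=1$. Here $g^Tx=\Psi_\theta(x)$. For $i\in S$, write $p=|x_i|$ and $q=|x_i^*|$. If $p<\theta$, then

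$$g_ix_i^*\leqslant(\theta-p)q=\theta q-q^2+q(q-p)\leqslant\theta q-\tfrac34q^2+(q-p)^2.$$

If $p\geqslant\theta$, then $g_i=0$. In both situations, $g_ix_i^*\leqslant(\theta q-\frac34q^2)_++h_i^2$. Lemma 3 gives $g^Tx^*\leqslant\nu\theta^2/3+\|h_S\|_2^2$. Together with equation 3.7, this proves the claim.

Case 2: $\kappa=2$. The number $g_i+2x_i$ is a subgradient of the convex function $\psi_\theta(u)+u^2$ at $x_i$. Therefore

$$g_ih_i\geqslant\psi_\theta(x_i)-\psi_\theta(x_i^*)-h_i^2.\tag{3.9}$$

Sum over $i$, and use $\Psi_\theta(x^*)\leqslant\nu\theta^2/4$ and equation 3.7. This proves the claim.

Because $Ax-y=Ah-\xi$,

$$(Ax-y)^TAh=\tfrac12\|Ax-y\|_2^2+\tfrac12\|Ah\|_2^2-\tfrac12\|\xi\|_2^2.$$

Add $\lambda$ times equation 3.8 and apply condition 2.2. Since $\delta\leqslant1$, equation 3.5 follows. Finally, equations 2.2 and 3.7 and lemma 2 give

$$\mu\|h\|_2^2\leqslant\tfrac12\|Ah\|_2^2+\lambda Q_\beta(x)\leqslant\|Ax-y\|_2^2+\|\xi\|_2^2+\frac{\lambda\beta^2\theta^2}4,$$

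which implies equation 3.6. □

**Theorem 2.** *Under the assumptions of theorem 1, the following hold.*

1. *If $\kappa=2$, every KKT point of problem 1.1 is within $\|\xi\|_2/\sqrt{2\mu}$ of $x^*$. If also $\xi=0$, then $x^*$ is the global minimizer and the only KKT point.*
2. *For either $\kappa$, every solution of HFTF extends to all $t\geqslant0$ and satisfies $\|x(t)-x^*\|_2\leqslant\sqrt{2/\mu}\,\|\xi\|_2$ for*

$$t\geqslant T_{\max}=\frac{4}{\delta\mu}\left(\frac1{\alpha(1-a)}+\frac1{\gamma(b-1)}\right).\tag{3.10}$$

*In particular, $x^*$ is globally fixed-time stable when $\xi=0$.*

**Proof.** At a KKT point, equation 3.2 expresses zero as a convex combination of vectors $r$. Equation 3.5 then gives $\mu\|h\|_2^2\leqslant\frac12\|\xi\|_2^2$. If $\xi=0$, the objective is nonnegative and vanishes at $x^*$. This proves item 1.

For item 2, let $w=\sqrt\mu\|h\|_2/2$. In the region $\mu\|h\|_2^2>2\|\xi\|_2^2$, theorem 1 gives $\varrho\geqslant w$ and $r^Th\geqslant\delta\varrho^2$ for every admissible pair. So, at almost every time spent in this region,

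$$\frac4\mu w\dot w=h^T\dot x\leqslant-\delta\left(\alpha w^{1+a}+\gamma w^{1+b}\right).$$

Solutions are therefore bounded, and they cannot leave the complementary ball. They reach it within time

$$\frac4{\delta\mu}\int_0^\infty\frac{dw}{\alpha w^a+\gamma w^b}\leqslant T_{\max}.\qquad\square$$

**Remark 1.** Testing a weakly convex penalty against $x-x^*$, as in equation 3.9, is a known device (Loh & Wainwright, 2015). The usual analysis bounds the contribution of the support by $\sqrt s\|h\|_2$, which leads to $s\log n$ measurements. Here the threshold $\theta$ moves to the scale at which the state has too many entries. The support then costs only $O(\nu\theta^2+\|h\|_2^2)$, while equation 3.7 still detects all the error off the support.

We now verify condition 2.2 for gaussian matrices.

**Theorem 3.** *Fix $x^*$, $\kappa\in\{1,2\}$, and $\varepsilon\in(0,1/10]$. Let $A$ be gaussian and $\lambda=\varepsilon^2/8$. Suppose that*

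$$\beta^2\geqslant(1+\varepsilon)c_\kappa\nu,\qquad\sqrt m\geqslant(1+10\varepsilon)\left(\sqrt s+\beta\sqrt{2\kappa\log\frac{n}{\varepsilon s}}\right).\tag{3.11}$$

*With probability at least $1-2e^{-\varepsilon^2m/2}$, the assumptions of theorem 1 hold with $\mu=\varepsilon^3/8$ and $\delta\geqslant\varepsilon/2$. On this event, theorem 2 holds for all noise vectors.*

**Proof.** The bound on $\delta$ is immediate. We may assume $\varepsilon^2m\geqslant1$, since the probability bound is otherwise empty. Then $\sqrt{m-1}\geqslant(1-\varepsilon)\sqrt m$.

Apply lemma 1 to $\sqrt mA$ with $I=S$, $q=\varepsilon s$, $B^2=\kappa(1+\varepsilon)\beta^2$, and $t=\varepsilon\sqrt m$. By equation 3.11,

$$\sqrt{s+q}+B\sqrt{2\log(n/q)}\leqslant\frac{\sqrt{1+\varepsilon}}{1+10\varepsilon}\sqrt m\leqslant(1-3\varepsilon)\sqrt m.$$

Hence $\|Ah\|_2\geqslant\varepsilon\|h\|_2$ whenever $\|h_{S^c}\|_1\leqslant B\|h\|_2$. For such $h$, the first term of equation 2.2 is at least $4\lambda\|h\|_2^2$. For all other $h$, the second term is at least $\kappa(1+\varepsilon)\lambda\|h\|_2^2$. Both bounds are at least $(\kappa\lambda+\varepsilon\lambda)\|h\|_2^2$. □

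**Remark 2.** As $s,L\to\infty$, equation 3.11 can be met as soon as $m$ exceeds, by any fixed factor greater than one,

$$\left(\sqrt s+\sqrt{8\nu L/3}\right)^2\quad(\kappa=1),\qquad\left(\sqrt s+2\sqrt{\nu L}\right)^2\quad(\kappa=2).\tag{3.12}$$

If $\nu L=o(s)$, letting $\varepsilon\to0$ slowly gives $m=(1+o(1))s$. The value of $\nu$ need not be known: given $s$, one takes the largest $\beta$ allowed by the second inequality in equation 3.11. No parameter depends on the noise level or on the scale of $x^*$.

The next theorem removes the cross term in equation 3.12, at the price of an unspecified constant.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix $x^*$, let $\xi=0$, and let $A$ be gaussian. Suppose that*

$$2\nu\leqslant\beta^2\leqslant n,\qquad m\geqslant s+C\beta^2\log\frac{en}{\beta^2},\qquad0<\lambda\leqslant\frac{m-s}{32m}.$$

*With probability at least $1-e^{-(m-s)/64}$, the signal $x^*$ is the only KKT point of problem 1.1 and is globally fixed-time stable for HFTF with $\kappa=2$. The time budget may depend on $A$, $S$, and the parameters.*

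**Proof.** Put $d=m-s$. Let $\mathcal T$ be the family of sets $\{i:|x_i^*|\leqslant\tau\}\cup T_1$ with $\tau\geqslant0$ and $|T_1|\leqslant\beta^2$. Then

$$|\mathcal T|\leqslant(s+1)(en/\beta^2)^{\beta^2}\leqslant(en/\beta^2)^{2\beta^2}.$$

Each $T\in\mathcal T$ has $T^c\subseteq S$. Conditionally on the columns indexed by $T^c$, choose a matrix $U$ with $d$ orthonormal columns orthogonal to them. The columns of $\sqrt mU^TA$ indexed by $T$ form a standard normal matrix, and $\|Ah\|_2\geqslant\|U^TAh_T\|_2$.

Apply lemma 1 with $I=\emptyset$, $q=\beta^2$, $B=10\beta$, and $t=\sqrt d/4$, and take a union bound. If $C$ is large, then with the stated probability, for all $T\in\mathcal T$ and all $h$,

$$\|h_T\|_1\leqslant10\beta\|h_T\|_2\ \Longrightarrow\ \|Ah\|_2^2\geqslant\frac d{16m}\|h_T\|_2^2\geqslant2\lambda\|h_T\|_2^2.\tag{3.13}$$

Fix $x$ and an admissible pair. Let $J=\{i:|x_i|\leqslant\theta\}$ and $\eta=\|h_J\|_2$. Off $J$, both $g_i$ and $\psi_\theta(x_i)$ vanish. Summing equation 3.9 over $J$ therefore gives

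$$r^Th\geqslant\|Ah\|_2^2+\lambda\left(Q_\beta(x)+\frac{\beta^2\theta^2}8-\eta^2\right).\tag{3.14}$$

We claim that

$$2\eta^2\leqslant\max\left\{\frac{\beta^2\theta^2}8,\ \frac{\|Ah\|_2^2}\lambda,\ Q_\beta(x)\right\}.\tag{3.15}$$

This is clear if $\eta\leqslant\beta\theta/4$. Otherwise, put $\tau=\theta+\eta/\beta\leqslant5\eta/\beta$, and define

$$T_0=\{i:|x_i^*|\leqslant\tau\},\qquad T_1=J\setminus T_0,\qquad T=T_0\cup T_1,\qquad H=\|h_T\|_2\geqslant\eta.$$

On $T_1$ we have $|h_i|>\eta/\beta$. So $|T_1|\leqslant\beta^2$, $T\in\mathcal T$, and $\|h_{T_1}\|_1\leqslant\beta H$. If $\|h_T\|_1\leqslant10\beta H$, equation 3.13 proves the claim.

Suppose instead that $\|h_T\|_1>10\beta H$. From $\|x^*_{T_0}\|_2^2\leqslant\tau\|x^*_{T_0}\|_1\leqslant\tau\sqrt\nu\|x^*_{T_0}\|_2$, we get

$$\|x^*_{T_0}\|_2\leqslant\sqrt\nu\,\tau\leqslant4H,\qquad\|x^*_{T_0}\|_1\leqslant\nu\tau\leqslant3\beta H.$$

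Thus $\|x_{T_0}\|_1\geqslant6\beta H$ and $\|x_{T_0}\|_2\leqslant5H$. It follows that $Q_\beta(x)\geqslant11H^2$, and the claim holds again.

Equations 3.14 and 3.15 yield

$$r^Th\geqslant\frac12\left(\|Ah\|_2^2+\lambda Q_\beta(x)+\frac{\lambda\beta^2\theta^2}8\right)\geqslant\frac{\varrho^2}4.$$

By lemma 2 and equation 3.7,

$$\varrho^2\geqslant\frac12\|Ah\|_2^2+\lambda\left(\frac{\|h_{S^c}\|_1^2}{\beta^2}-\|h_{S^c}\|_2^2\right)_+.$$

If the right side vanishes, equation 3.13 with $T=S^c$ gives $h_{S^c}=0$. Then $h=0$, because the columns indexed by $S$ are almost surely independent. The right side is continuous and homogeneous of degree two in $h$, so it is at least $\mu'\|h\|_2^2/4$ for some $\mu'>0$. The proof of theorem 2 now applies with $1/4$ and $\mu'$ in place of $\delta$ and $\mu$. □

If each modulus is at most half the previous one, then $\nu\leqslant3$ by lemma 3. Theorem 4 with $\beta^2=6$ then needs only $m=s+O(\log n)$.

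## 4 Some Corollaries of HFTF

The first corollary shows that convergence does not depend on rescaling time.

**Corollary 1.** *Under the assumptions of theorem 1, let $x^{j+1}=x^j-\tau r^j$. Here $r^j$ comes from any admissible pair at $x^j$, and $0<\tau\leqslant2\delta/\Gamma$. Then*

$$\|x^{j+1}-x^*\|_2^2\leqslant(1-2\tau\mu)\|x^j-x^*\|_2^2+\tau\|\xi\|_2^2.$$

**Proof.** Expand the square and use equations 3.3 and 3.5. □

Each step costs one sort and one multiplication each by $A$ and $A^T$. The next corollary is uniform over signals.

**Corollary 2.** *Suppose that the columns of $A$ have norm at most one, and that $\|Av\|_2^2\geqslant(1-\eta)\|v\|_2^2$ for all $3s$-sparse $v$, where $\eta<1/3$. Choose $\beta^2\in(4s/3,\,2s(1-\eta))$ and $\lambda=\beta^2/(4s)$. Then item 2 of theorem 2 holds with $\kappa=1$ and $\mu=(1-\eta)/2-\lambda$ for every $s$-sparse signal.*

**Proof.** We use Maurey's sampling argument, as in Oliveira (2016). Given $h$ with $h_{S^c}\neq0$, draw $2s$ independent vectors $v_j$. For $i\notin S$, each equals $\|h_{S^c}\|_1\mathrm{sign}(h_i)$ times the $i$th unit vector with probability $|h_i|/\|h_{S^c}\|_1$. The vector $v=h_S+\frac1{2s}\sum_jv_j$ is $3s$-sparse and has mean $h$. Hence

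$$(1-\eta)\|h\|_2^2\leqslant E\|Av\|_2^2\leqslant\|Ah\|_2^2+\frac{\|h_{S^c}\|_1^2}{2s}.$$

The outer inequality also holds if $h_{S^c}=0$. Dividing by two gives condition 2.2, and $\nu\leqslant s$ gives $\delta>0$. □

The gain over the $L_1$-norm is not confined to very large dynamic ranges.

**Corollary 3.** *Let the nonzero entries of $x^*$ be independent copies of a fixed random variable $X$, independent of the gaussian matrix $A$. Suppose that $|X|$ has a nonincreasing density on $(0,\infty)$ and is not uniformly distributed. Then there is a constant $c<2$ such that, as $s,L\to\infty$, equation 3.11 can be met with $\kappa=1$, a fixed $\varepsilon$, and $m=\lceil csL\rceil$, with probability tending to one.*

**Proof.** The functions $4\psi_\theta/\theta^2$ have total variation two on $(0,\infty)$. By lemma 3 and the Glivenko-Cantelli theorem,

$$\nu/s\to\bar\nu=\sup_{\theta>0}4E\psi_\theta(X)/\theta^2.$$

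Khinchine's representation (Feller, 1971, section V.9) writes $|X|$ as $UY$, with $U$ uniform on $(0,1)$ and $Y>0$ independent of $U$. By hypothesis, $Y$ is not constant. Integrating over $U$ gives $4E\psi_\theta(X)/\theta^2=E\phi(Y/\theta)$, where

$$\phi(p)=2p-\tfrac43p^2\quad(p\leqslant1),\qquad\phi(p)=\frac2{3p}\quad(p\geqslant1).$$

We have $\phi\leqslant3/4$, with equality only at $p=3/4$. The expectation is continuous in $\theta$ and tends to zero at both ends of $(0,\infty)$. So its supremum is attained, and $\bar\nu<3/4$. By equation 3.12, any $c\in(8\bar\nu/3,2)$ works. □

If the sensing matrix can be designed, the amplitudes can be spread artificially. This is a randomized form of the power shaping of Fletcher et al. (2012).

**Corollary 4.** *For every $\varepsilon\in(0,1)$, there is a $C_\varepsilon$ with the following property. Let $\Lambda=C_\varepsilon\log(en/s)$, and assume $s\geqslant\Lambda\log(es)$ and $m\geqslant(1+\varepsilon)s$. Let $A$ be gaussian, and let $D=\mathrm{diag}\{e^{-\Lambda U_i}\}$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $A$. Fix any $x^*$ with $s$ nonzero entries, and let $y=ADx^*+\xi$.*

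*With probability at least $1-1/s-2e^{-s/C_\varepsilon}$, theorem 2 holds with $\kappa=2$ for the signal $Dx^*$. The parameters depend only on $n$, $s$, and $\varepsilon$. For $t\geqslant T_{\max}$, the output $D^{-1}x(t)$ has error $O_\varepsilon\big((en/s)^{C_\varepsilon}\|\xi\|_2\big)$.*

**Proof.** The variables $Y_i=\log|x_i^*|-\Lambda U_i$, $i\in S$, are independent, with densities at most $1/\Lambda$. Let $N_i$ count the indices $j\neq i$ with $Y_j\in[Y_i,Y_i+1]$. Conditioning on $Y_i$ gives $Ee^{N_i}\leqslant e^{2s/\Lambda}$. So, with probability at least $1-1/s$, every $N_i$ is at most $2s/\Lambda+2\log s$. By lemma 3,

$$\nu(Dx^*)\leqslant\nu_0:=7(1+2s/\Lambda+2\log s),\qquad\nu_0\log(en/s)\leqslant28s/C_\varepsilon.$$

For large $C_\varepsilon$, theorem 3 applies with $\beta^2=2\nu_0$ and with $\varepsilon/100$ in place of $\varepsilon$. Finally, $\|D^{-1}\|_2\leqslant e^\Lambda$. □

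## 5 Comparison with Other Models

We compare models by lower bounds and report no simulations. Throughout this section, $x^*$ is fixed, $A$ is gaussian, $\xi=0$, $m\geqslant s$, and $s,L\to\infty$. The number $\varepsilon\in(0,1)$ is fixed. The following lemma is proved in the appendix.

**Lemma 4.** *Let $v$ be a deterministic unit vector supported on $S$. Let $0<M\leqslant\sqrt s$, $m\leqslant(2-\varepsilon)M^2L$, and $k=\lceil sL^3\rceil$. With probability tending to one, there are vectors $u,u'$ supported on $S^c$ such that:*

1. *$u$ has exactly $k$ nonzero entries, each equal to $\pm M/k$, and $\|A(u-v)\|_2\leqslant2/L$.*
2. *$Au'=Av$ and $\|u'\|_1\leqslant(1+o(1))M$.*

**Theorem 5.** *The following hold with probability tending to one.*

1. *If $m\leqslant(2-\varepsilon)sL$, then $x^*$ is not the unique minimizer on $\{x:Ax=y\}$ of any symmetric convex function. Nor is it a local minimizer there of $L_{1-\beta2}$ for any $\beta\in[0,1]$.*
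2. *If $m\leqslant(2-\varepsilon)\nu L$, there is an $x\neq x^*$ such that every map $g:R^n\to R^n$ that commutes with signed permutations satisfies*

$$\left(A^T(Ax-y)+g(x)\right)^T(x-x^*)\leqslant\frac9{L^2}\|x-x^*\|_2^2.\tag{5.1}$$

**Proof.** For item 1, apply lemma 4 with $\varepsilon/2$, $v=\mathrm{sign}(x^*)/\sqrt s$, and $M=(1-\varepsilon/8)\sqrt s$. The vector $d=\sqrt s\,u'-\mathrm{sign}(x^*)$ satisfies $Ad=0$ and $\|d_{S^c}\|_1\leqslant(1-\varepsilon/9)s$.

For small $t>0$, the $s$ largest moduli of $x=x^*+td$ are $|x_i^*|-t$, and $\|x\|_1\leqslant\|x^*\|_1$. So, for every $j$, the sum of the $j$ largest moduli of $x$ is at most that of $x^*$. Write $|z|_{(j)}$ for the $j$th largest modulus of $z$. Summation by parts gives

$$z^Tx\leqslant\sum_j|z|_{(j)}|x^*|_{(j)}\quad\text{for every }z.$$

Hence $x$ lies in the convex hull of the signed permutations of $x^*$. Therefore $f(x)\leqslant f(x^*)$ for every symmetric convex $f$. Also, the derivative of $L_{1-\beta2}$ at $x^*$ in the direction $d$ is

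$$\|d_{S^c}\|_1-s+\beta\frac{\|x^*\|_1}{\|x^*\|_2}\leqslant-\frac{\varepsilon s}9+\sqrt s<0.$$

For item 2, let $J\subseteq S$ attain the maximum in equation 1.2. By scaling, assume that $v=x_J^*$ is a unit vector, so that $\|v\|_1=\sqrt\nu$. Put $c=\sqrt\nu/(k+|J|)$, and apply lemma 4 with $\varepsilon/2$ and $M=kc=(1-o(1))\sqrt\nu$. Define

$$x=x^*_{S\setminus J}+c\,\mathrm{sign}(v)+u,\qquad h=u-v+c\,\mathrm{sign}(v).$$

The deterministic vector $c\,\mathrm{sign}(v)$ has norm at most $L^{-3}$. So $\|h\|_2\geqslant1-L^{-3}$, and $\|Ah\|_2\leqslant3\|h\|_2/L$ with probability tending to one.

The vector $h$ is supported on $K=J\cup\mathrm{supp}(u)$, where all entries of $x$ have modulus $c$. Any two coordinates in $K$ are exchanged by a signed permutation that fixes $x$. Hence there is one number $\omega$ with $g_i(x)=\omega\,\mathrm{sign}(x_i)$ for all $i\in K$. It follows that

$$g(x)^Th=\omega\left((k+|J|)c-\|v\|_1\right)=0.$$

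The left side of equation 5.1 thus equals $\|Ah\|_2^2$. □

**Remark 3.** The choice $\theta=\max\Theta(x)$, $g_i=(\theta-|x_i|)_+\mathrm{sign}(x_i)$ commutes with signed permutations. So theorems 3 and 5 concern the same inequality, $r^Th\geqslant\mu\|h\|_2^2$ with $\mu$ independent of the dimensions. When $\nu L\gg s$, they locate its threshold between $2\nu L$ and $\frac83\nu L$. When $\nu L\ll s$, the bound $(1+o(1))s$ is optimal, because for $m\leqslant s$ other $s$-sparse vectors fit the data. Item 2 limits this inequality; it is not a lower bound for all algorithms.

Table 1 gives examples. Its second row uses item 3 of lemma 3, and its third row evaluates $\bar\nu$ numerically.

Table 1: Sufficient Measurements, to Leading Order. Symmetric convex penalties need $2sL$ in every row.

| Nonzero moduli | $\nu$ | Sufficient $m$ |
|---|---|---|
| Each at most half the previous one | $\leqslant3$ | $s+O(\log n)$, $\kappa=2$ |
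| Geometric with dynamic range $(n/s)^K$, $L=o(s)$ | $\leqslant1+2s/(KL)$ | $(1+\sqrt{8/K})^2s$, $\kappa=2$ |
| Independent normal | $\approx0.65s$ | $\approx1.73sL$, $\kappa=1$ |
| All equal | $s$ | $\frac83sL$, $\kappa=1$ |

## 6 Conclusion

Maximizing the squared hybrid norm over subvectors replaces the sparsity $s$ by $\nu$ in front of the logarithm in the number of gaussian measurements. For a fixed signal with $\nu\log(n/s)=o(s)$, the noiseless model has no spurious KKT point at $(1+o(1))s$ measurements, and its flow converges globally in fixed time. Random column gains extend this to arbitrary amplitudes at $(1+\varepsilon)s$ measurements, under the size condition of corollary 4 and with polynomial noise amplification.

Three limitations remain. The results below the $L_1$ threshold hold for each fixed signal, not uniformly. For equal amplitudes and a plain gaussian matrix, our bound is worse than that of the $L_1$-norm by a constant factor. We have also not closed the gap between the constants $2$ and $8/3$ in remark 3.

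## Appendix: Proof of Lemma 4

The vector $p=Av$ depends only on the columns indexed by $S$, and $\|p\|_2\to1$ in probability. Reserve $4m$ columns outside $S$. Since $m\leqslant2sL=o(n)$, at least $n/2$ other columns $A_j$ remain outside $S$. Given $p$, the numbers $\zeta_j=\sqrt m\,A_j^Tp/\|p\|_2$ are independent standard normals.

Let $\tau=\sqrt{(2-\varepsilon/2)L}$. The number of $j$ with $\zeta_j\in[\tau,\tau+1]$ is binomial, with mean at least $s\exp(\varepsilon L/4-O(\sqrt L))\gg k$. So, with probability tending to one, we can select a set $K$ of $k$ such indices, and

$$\frac{M}{k\sqrt m}\sum_{j\in K}\zeta_j\geqslant\sqrt{\frac{2-\varepsilon/2}{2-\varepsilon}}>\|p\|_2.$$

Reverse the signs of the terms one at a time. Since $M\leqslant\sqrt m$, each reversal changes the sum by at most $2(\tau+1)/k\leqslant1/L$. The final sum is negative, so some signs $\sigma_j$ bring the sum within $1/L$ of $\|p\|_2$. Put $u_j=\sigma_jM/k$ on $K$ and $u_j=0$ elsewhere.

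Given $p$, the components of the columns orthogonal to $p$ are independent of these choices. The component of $Au$ orthogonal to $p$ therefore has expected squared norm at most $M^2/k\leqslant L^{-3}$. By Markov's inequality, its norm is at most $1/L$ with probability tending to one. This proves item 1.

With probability tending to one, the reserved $m\times4m$ block has smallest singular value at least $1/2$ (Foucart & Rauhut, 2013, theorem 9.26). So there is a vector $u''$ supported on the reserved indices with $Au''=A(v-u)$ and $\|u''\|_2\leqslant4/L$. Then $\|u''\|_1\leqslant8\sqrt m/L=O(M/\sqrt L)$, and $u'=u+u''$ proves item 2. □
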